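# The Price of a Frequency Grid in Gaussian Process Regression: Tight Feature Counts for the Rational Quadratic and Squared-Exponential Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trigonometric features on a uniform frequency grid make Gaussian process (GP) regression scalable, but they also make the model periodic. We ask how many such features are needed for a uniform uncertainty bound that is valid under the assumptions of the full GP and at most a fixed factor $A>1$ wider, for all input sequences of length at most $N$. The domain and kernel are fixed and $N\to\infty$. We allow any lattice, any symmetric convex truncation, and any nonnegative weights that are not fitted to the outputs. For integrable rational quadratic kernels in dimension $d$, the answer is $\Theta((\ln N\ln\ln N)^d)$, while $O((\ln N)^d)$ features suffice without a grid. Despite the polynomial tails of these kernels, the shortest admissible period lies asymptotically between $\frac1\pi\ln\ln N$ and $\frac2\pi\ln\ln N$ lengthscales. For the squared-exponential kernel, we determine the count with its leading constant, which involves the lattice sphere-packing density. In one dimension, it is $4/\pi$ times the number that suffices for Taylor features.

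**Keywords:** Gaussian processes; Uniform uncertainty bounds; Trigonometric features; Lower bounds; Orthogonal polynomials.

## 1. Introduction

Safe learning-based Model Predictive Control (MPC) tightens its constraints by a bound on the model error that holds over the whole state–input domain [1]. Such bounds are available for the full Gaussian process (GP) [2], whose cost is cubic in the number $N$ of data points. Jagdt, Menn, Trimpe, Zeilinger and Scampicchio [3] obtained one for the deterministic trigonometric feature GP (DTF-GP), which uses frequencies from a truncated uniform grid. Their theorem concerns periodic functions. They justify its use for other functions by the decay of the kernel's tails, and they list other kernels, weights and truncations as future work. We determine how much such choices can achieve.

Related guarantees are of three kinds: (i) absolute kernel approximation, (ii) spectral approximation, and (iii) modification of the kernel's tails.

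Absolute error bounds (i) are known for quadrature features [4] and Taylor features [5]. For uniform grids, the closest result is that of Barnett, Greengard and Rachh [6], who control the posterior mean once the kernel error is polynomially small in $N$. Their rule uses order $(\ln N)^d$ features for the squared-exponential kernel. For a kernel with polynomial tails, periodization reaches this accuracy only if the period is a power of $N$.

Spectral approximation (ii) compares regularized Gram matrices in relative terms. It has been achieved with random frequencies [7] and Gauss–Legendre frequencies [8], and it gives confidence bounds for Nyström models [9].

Among the methods of kind (iii), smooth periodization embeds Matérn fields in a torus of fixed size [10]. Tapering rests on the principle that prediction depends on the relative accuracy of the spectral density [11].

To our knowledge, these works give no lower bound for grid models with freely chosen weights. Our contributions are as follows:

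- (i) For positive, sufficiently decaying spectral densities with uniformly continuous logarithm, we give a sufficient period in terms of a logarithmic integral of the spectrum.
- (ii) For integrable rational quadratic kernels, we prove that a period of order $\ln\ln N$ and order $(\ln N\ln\ln N)^d$ grid features are necessary and sufficient.
- (iii) For the squared-exponential kernel, we determine the optimal number of grid features up to a factor $1+o(1)$.

These results are asymptotic in $N$ and concern the worst case over the inputs. The lower bounds exclude weights fitted to the outputs, and the feature counts assume convex truncation.

## 2. Problem statement

Let $\mathcal Z\subset\mathbb R^d$ be compact with nonempty interior, and let $k(z)=\int e^{\mathrm i\omega^\top z}S(\omega)\,d\omega$ be a real stationary kernel with $k(0)=1$. After rescaling the inputs to unit lengthscales, the rational quadratic and squared-exponential kernels are
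$$k_{\rm RQ}(z)=(1+|z|^2)^{-a}\quad(a>d/2),\qquad k_{\rm SE}(z)=e^{-|z|^2/2}.$$

We observe $y_i=g(z_i)+\varepsilon_i$. The function $g$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of $k$, the inputs $z_i\in\mathcal Z$ are predictable, and the noise is conditionally $R$-sub-Gaussian. Fix a regularization parameter $\sigma>0$ and $\delta\in(0,1)$. After $N'$ observations, the full GP bound [2] has half-width
$$\nu^{\rm full}_{N'}(z)=\sigma^{\rm full}_{N'}(z)\Big(B+\frac R\sigma\sqrt{2\ln(1/\delta)+\ln\det(I+\sigma^{-2}K_{N'})}\Big),$$
where $\sigma^{\rm full}_{N'}$ is the posterior standard deviation and $K_{N'}$ is the Gram matrix.

A *feature model* uses a kernel $\tilde k(z,z')=\phi(z)^\top\phi(z')$ with $\phi(z)\in\mathbb R^M$. We write $\mu_{N'}$, $\sigma_{N'}$ and $\tilde K_{N'}$ for its posterior mean, standard deviation and Gram matrix. Its *inflation factor* $A_N$ is the infimum of all $A\ge1$ such that, for every $g$, input process and noise as above, with probability at least $1-\delta$,
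$$|g(z)-\mu_{N'}(z)|\le A\,\nu^{\rm full}_{N'}(z)\qquad\forall z\in\mathcal Z,\ N'\le N.$$
A lower bound on $A_N$ thus applies to every valid band around $\mu_{N'}$, however it is derived.

A *grid model* consists of:

- a full-rank lattice $\mathcal T$ of periods, with frequency lattice $\mathcal T^*=\{\omega:\omega^\top t\in2\pi\mathbb Z\ \forall t\in\mathcal T\}$;
- the intersection $\Omega$ of $\mathcal T^*$ with a bounded symmetric convex set;
- weights $\lambda_\omega=\lambda_{-\omega}\ge0$.

Its kernel $\tilde k(z,z')=\sum_{\omega\in\Omega}\lambda_\omega e^{\mathrm i\omega^\top(z-z')}$ has $M=|\Omega|$ real features. Its *period* $T$ is the length of a shortest nonzero vector of $\mathcal T$. Changing the model's regularization has the same effect on $\mu_{N'}$ as scaling the weights, so it is also covered. The *sampled model of radius $W$* has $\Omega=\{\omega\in\mathcal T^*:|\omega|\le W\}$ and $\lambda_\omega=S(\omega)\det\mathcal T^*$. For $k_{\rm SE}$ and a rectangular lattice, it is a DTF-GP as in [3].

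We seek the least feature count $M_N(A)$ and the infimal period $T_N(A)$ among grid models with $A_N\le A$. Constants $c,C>0$ may depend on $k,\mathcal Z,B,R,\sigma,\delta$ and on fixed tolerances, but never on $N$ or the model.

## 3. Uniform uncertainty bounds from relative kernel approximation

Section 3.1 shows that a relative approximation of the kernel suffices for a uniform bound. Section 3.2 gives a period at which a grid achieves it, and Section 3.3 provides a benchmark without a grid.

### 3.1 A bound without projection terms

For a real vector $\mathbf c$ attached to finitely many points $z_i\in\mathcal Z$, put
$$F_{\mathbf c}(\omega)=\sum_ic_ie^{\mathrm i\omega^\top z_i},\qquad k[\mathbf c]=\sum_{i,j}c_ic_jk(z_i-z_j)=\int|F_{\mathbf c}|^2S\,d\omega,$$
and let $\tilde k[\mathbf c]=\sum_{i,j}c_ic_j\tilde k(z_i,z_j)$.

**Proposition 1.** *Suppose that a feature model satisfies, for all such $\mathbf c$,*
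$$|\tilde k[\mathbf c]-k[\mathbf c]|\le\eta\,k[\mathbf c]+\xi\|\mathbf c\|_1^2,\tag{1}$$
*and that $\eta'=\eta+\xi(1+4N/\sigma^2)<1$. Then, with probability at least $1-\delta$, for all $z\in\mathcal Z$ and $N'\le N$,*
$$|g(z)-\mu_{N'}(z)|\le\sigma_{N'}(z)\Big(\frac B{\sqrt{1-\eta'}}+\frac R\sigma\sqrt{2\ln(1/\delta)+\ln\det(I+\sigma^{-2}\tilde K_{N'})}\Big).\tag{2}$$
*If $\eta<1$ is fixed and $\xi N\min(M,N)\to0$, the right-hand side is uniformly at most $\big(\sqrt{(1+\eta)/(1-\eta)}+o(1)\big)\nu^{\rm full}_{N'}(z)$.*

*Proof.* We combine spectral approximation, as in [7,9], with the self-normalized inequality used in [3]. The details are in Appendix A. ∎

Unlike the bound of [3], inequality (2) assumes no periodicity of $g$ and has no projection terms. In exchange, it holds up to a prescribed data budget $N$.

### 3.2 A sufficient period

Define
$$\varpi(t)=\sup_{|\omega-\omega'|\le t}\Big|\ln\frac{S(\omega)}{S(\omega')}\Big|,\qquad H_N=\int_1^\infty\frac{\min\{\varpi(t),4\ln N\}}{t^2}\,dt.$$

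**Theorem 2.** *Assume that $S>0$, that $\ln S$ is uniformly continuous, and that $S(\omega)=o(|\omega|^{-p})$ for some $p>d$. Let $W$ be such that $S(\omega)\le N^{-3}(1+|\omega|)^{-p}$ for $|\omega|>W$. For each $A>1$ there is a constant $C$ such that, for large $N$ and every*
$$T\ge3H_N+C,$$
*the sampled model of radius $W$ on $\mathcal T=T\mathbb Z^d$ has $A_N\le A$.*

*Proof.* Using Ingham's products of sinc functions [12], we approximate a regularized $\sqrt S$ in relative error by a band-limited function. The grid integrates the resulting quadratic forms exactly, which gives (1). See Appendix B. ∎

For Matérn kernels, $\varpi(t)=O(\ln(1+t))$, so a fixed period suffices, in line with [10]. For $k_{\rm RQ}$, $\varpi$ grows linearly and $H_N=\ln\ln N+O(1)$.

### 3.3 Features without a grid

From now on, $m=\ln N/\ln\ln N$.

**Proposition 3.** *For each $A>1$ and large $N$, there are feature models with $A_N\le A$ that have $O((\ln N)^d)$ features for $k_{\rm RQ}$ and $(1+o(1))m^d/d!$ features for $k_{\rm SE}$.*

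*Proof.* This is a variant of the Taylor construction of [5]. See Appendix A. ∎

## 4. Limits of frequency grids

We now present the main results. Both lower bounds use the zeros of the model's one-step prediction error filter. Accurate prediction determines their distribution, while the grid limits how densely they can lie.

### 4.1 Rational quadratic kernel

**Theorem 4.** *Let $k=k_{\rm RQ}$.*

*(a) For large $N$ and $1\le T_0\le\ln\ln N$, every grid model with period $T\le T_0$ satisfies*
$$\ln A_N\ge c\,\frac{e^{-\pi T_0}}{T_0}\ln N-C\ln\ln N.$$

*(b) For each fixed $A>1$,*
$$\frac{1-o(1)}\pi\ln\ln N\le T_N(A)\le\frac{2+o(1)}\pi\ln\ln N,\qquad M_N(A)=\Theta\big((\ln N\ln\ln N)^d\big).$$
*Sampled models on cubic lattices attain the upper bounds. The lower bounds remain true if $A$ is any fixed positive power of $\ln N$.*

*Proof.* The upper bounds refine Theorem 2 and are proved in Appendix B. For the lower bounds, the required density of zeros has a logarithmic peak at frequency zero. A uniform grid must supply this density over its whole bandwidth. See Appendices D and E. ∎

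By part (a), a fixed period loses a power of $N$, whatever the weights and however many features are retained. By part (b) and Proposition 3, grids need more features than general models by an unbounded factor. Nevertheless, the period is far shorter than the tails suggest. The periodized kernel has absolute error at least $(1+T^2)^{-a}$, so an absolute error of $1/N$ would require $T\gtrsim N^{1/(2a)}$.

### 4.2 Squared-exponential kernel

Let $v_d$ be the volume of the unit ball and $\Delta_d$ the largest density of a lattice sphere packing in $\mathbb R^d$.

**Theorem 5.** *Let $k=k_{\rm SE}$. For each fixed $A>1$,*
$$M_N(A)=\frac{1+o(1)}{\Gamma(1+d/2)^2\,\Delta_d}\,m^d.$$
*If only rectangular lattices are allowed, the minimum is $(1+o(1))\,v_d(2m/\pi)^d$. In both cases, sampled models with $T=W=(2+o(1))\sqrt m$ attain it. The lower bounds remain true whenever $\ln A=o(m)$.*

*Proof.* Mehler's formula gives (1), as shown in Appendix C. Conversely, the zeros must follow the semicircle law. Its height bounds the period from below, and its width bounds the bandwidth in every direction. See Appendices D and E. ∎

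Thus the Gaussian weights and ellipsoidal truncation proposed in [3] are asymptotically optimal once the period and radius are chosen as in Theorem 5. The remaining gain comes from the lattice, as Table 1 shows.

**Table 1.** Limiting ratio of the optimal grid count to the Taylor count $m^d/d!$.

| Lattice | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| Rectangular | $4/\pi\approx1.27$ | $8/\pi\approx2.55$ | $64/\pi^2\approx6.48$ |
| Best | $4/\pi\approx1.27$ | $4\sqrt3/\pi\approx2.21$ | $32\sqrt2/\pi^2\approx4.59$ |

**Remark 6 (Scope).** The inputs used in the lower bounds depend on the model only through $\mathcal T$ and $\Omega$. Adapting the weights to the inputs therefore does not help. Weights fitted to the same outputs make the predictor nonlinear and are not covered. Convexity of the truncation is used only to count features, and the period bounds hold without it.

## 5. Closing the loop: consequences for safe MPC

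In the safety argument of [1,3], the statistical ingredient is the uniform confidence interval. Inequality (2) supplies this interval for non-periodic model errors, as long as at most $N$ samples are used.

The lower bounds use repeated measurements on a short segment and a query just beyond it. Such data resemble those of a controller that cautiously enlarges its safe region. We do not claim that a particular plant produces them, but a bound for all predictable inputs must cover them.

## 6. Conclusions

We determined the number of grid features needed to match the full GP bound, up to a constant factor for integrable rational quadratic kernels and asymptotically exactly for the squared-exponential kernel. Tail decay does not predict the required period: as $N\to\infty$, the heavy-tailed kernel admits the shorter one. A factor of two remains between our period bounds for $k_{\rm RQ}$, and we have not proved a converse to Theorem 2 for general kernels.

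# Appendix

Appendix A proves Propositions 1 and 3. Appendices B and C construct the grid models. Appendix D analyzes the prediction error filter, and Appendix E deduces the lower bounds.

## A. Proofs of Propositions 1 and 3

**Proposition 1.** Fix the inputs and $z$. For $w\in\mathbb R^{N'}$, let $\mathbf c$ equal $1$ at $z$ and $-w_i$ at $z_i$. Put
$$\mathcal E(w)=k[\mathbf c]+\sigma^2|w|^2,\qquad\tilde{\mathcal E}(w)=\tilde k[\mathbf c]+\sigma^2|w|^2.$$
Completing the square shows that $\min\mathcal E=\sigma^{\rm full}_{N'}(z)^2$ and $\min\tilde{\mathcal E}=\sigma_{N'}(z)^2$. The minimizer $\tilde w$ of $\tilde{\mathcal E}$ satisfies $\mu_{N'}(z)=\tilde w^\top y$.

The triangle inequality in the RKHS gives $1\le k[\mathbf c]^{1/2}+\|w\|_1$. Hence
$$\|\mathbf c\|_1^2\le\big(k[\mathbf c]^{1/2}+2\sqrt N|w|\big)^2\le(1+4N/\sigma^2)\,\mathcal E(w).$$
By (1), $|\tilde{\mathcal E}-\mathcal E|\le\eta'\mathcal E$. It follows that $\sigma_{N'}\le\sqrt{1+\eta'}\,\sigma^{\rm full}_{N'}$ and
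$$\Big|g(z)-\sum_i\tilde w_ig(z_i)\Big|\le B\,\mathcal E(\tilde w)^{1/2}\le\frac{B\sigma_{N'}(z)}{\sqrt{1-\eta'}}.$$

With $V=\sigma^2I+\sum_i\phi(z_i)\phi(z_i)^\top$, Cauchy–Schwarz gives $|\tilde w^\top\varepsilon|\le\sigma^{-1}\sigma_{N'}(z)\|\sum_i\phi(z_i)\varepsilon_i\|_{V^{-1}}$. By [2, Corollary 3.5], with probability at least $1-\delta$ and for all $N'$, this norm is at most $R\,(2\ln(1/\delta)+\ln\det(I+\sigma^{-2}\tilde K_{N'}))^{1/2}$. This proves (2).

Finally, (1) gives $\tilde K_{N'}\preceq(1+\eta)K_{N'}+\xi NI$. Comparing the at most $\min(M,N)$ nonzero eigenvalues of $\tilde K_{N'}$ with those of $K_{N'}$ yields
$$\ln\det(I+\sigma^{-2}\tilde K_{N'})\le(1+\eta)\ln\det(I+\sigma^{-2}K_{N'})+\xi N\min(M,N)/\sigma^2.$$
The comparison of the widths follows. ∎

**Proposition 3.** Cover $\mathcal Z$ by finitely many balls of radius $\rho$ with centers $\bar z_j$. Let $\Pi$ be the orthogonal projection in $L^2(S)$ onto the span of the functions $(\mathrm i\omega)^\alpha e^{\mathrm i\omega^\top\bar z_j}$ with $|\alpha|<n$. Set $\tilde k(z,z')=\langle\Pi e^{\mathrm i\omega^\top z},\Pi e^{\mathrm i\omega^\top z'}\rangle$, which is real because $S$ is even. Taylor's theorem gives (1) with $\eta=0$ and
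$$\xi=\frac{\rho^{2n}}{(n!)^2}\int|\omega|^{2n}S\,d\omega.$$
For $k_{\rm RQ}$, take $\rho=1/4$. Since $|\omega|^n/n!\le3^ne^{|\omega|/3}$, formula (3) below gives $\xi\le C(3/4)^{2n}$, so $n=O(\ln N)$ suffices. For $k_{\rm SE}$, use one ball. Then $\xi\le C^n/n!$, and $n=\lceil(1+\epsilon)m\rceil$ gives $\xi\le N^{-1-\epsilon+o(1)}$ with $M\le\binom{n+d}d$. Apply Proposition 1 and let $\epsilon\downarrow0$. ∎

## B. Proof of Theorem 2 and of the upper bounds in Theorem 4

Write $\varpi_N=\min\{\varpi,4\ln N\}$ and $\operatorname{sinc}t=\sin t/t$.

**Lemma 7.** *In the setting of Theorem 2, let $P_N$ be even entire functions of exponential type at most $\tau_N$, with $P_N(0)=1$ and*
$$0\le P_N(t)\le\min\{1,C_1e^{-\varpi_N(t)/2}\}\qquad(t\ge0),$$
*where $C_1$ is independent of $N$. For each $\epsilon>0$, the conclusion of Theorem 2 holds for $T\ge(2+\epsilon)\tau_N+C$.*

*Proof.* Let $S_*=(1+|\omega|)^{-p}$ and $S_N=S+N^{-3}S_*$. Since $S\le CS_*$, for $|\omega-\omega'|\le t$ and large $N$ we have
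$$S_N(\omega)/S_N(\omega')\le\min\{e^{\varpi(t)},1+CN^3\}(1+t)^p\le e^{\varpi_N(t)}(1+t)^p.$$

Fix an even integer $j>d+p/2$, and put $b=b_0+\epsilon\tau_N/(2j)$ with $b_0\ge1$. Let $\chi$ be the probability density proportional to $P_N(|\omega|)\operatorname{sinc}^j(b|\omega|)$. By the Paley–Wiener theorem, its Fourier transform is supported in the ball of radius $\tau_N+jb$. Bernstein's inequality $|P_N'|\le\tau_N$ shows that the unnormalized function exceeds $1/2$ on a ball of radius $c/b$. The normalizing factor is therefore at most $Cb^d$, with $C$ independent of $b_0$.

Set $\psi=\sqrt{S_N}*\chi$ and $U(t)=\min\{e^{\varpi(t)/2}(1+t)^{p/2}-1,\ C_1(1+t)^{p/2}\}$. Then
$$\Big|\frac\psi{\sqrt{S_N}}-1\Big|\le\int\chi(\omega)\big(e^{\varpi_N(|\omega|)/2}(1+|\omega|)^{p/2}-1\big)d\omega\le C\int\operatorname{sinc}^j(|\omega|)\,U(|\omega|/b_0)\,d\omega=:\eta_0.$$
The number $\eta_0$ does not depend on $N$, and it tends to zero as $b_0\to\infty$ by dominated convergence.

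Let $T>\operatorname{diam}\mathcal Z+2(\tau_N+jb)$. The Fourier transform of $F_{\mathbf c}\psi\in L^2$ is then supported in a cube of side less than $T$. Parseval's identity for Fourier series gives
$$(2\pi/T)^d\sum_{\omega\in\mathcal T^*}|F_{\mathbf c}\psi|^2=\int|F_{\mathbf c}\psi|^2d\omega.$$
Replacing $\psi^2$ by $S_N$ changes each side by a factor $1+O(\eta_0)$. We then replace $S_N$ by $S\mathbf 1_{|\omega|\le W}$ in the sum and by $S$ in the integral. Both changes are pointwise at most $2N^{-3}S_*$, and $|F_{\mathbf c}|\le\|\mathbf c\|_1$. Thus (1) holds with $\eta=O(\eta_0)$ and $\xi=O(N^{-3})$. Choose $b_0$ large and apply Proposition 1. ∎

**Theorem 2.** The function $\varpi$ is continuous and nondecreasing. Let $t_j=\inf\{t\ge1:\varpi_N(t)\ge4j\}$ for the finitely many $j\ge1$ for which this set is nonempty, and put
$$P_N(t)=\prod_j\operatorname{sinc}^2(et/t_j).$$
For $t\ge1$, exactly $\lfloor\varpi_N(t)/4\rfloor$ indices have $t_j\le t$, and each of their factors is at most $e^{-2}$. Since $\varpi$ is bounded on $[0,1]$, the hypothesis of Lemma 7 holds. The type is
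$$2e\sum_jt_j^{-1}=2e\int_1^\infty\lfloor\varpi_N(t)/4\rfloor t^{-2}dt\le\frac e2H_N,$$
and $e<3$. ∎

**Upper bounds in Theorem 4.** In terms of the modified Bessel function $\mathrm K$, the spectral density of $k_{\rm RQ}$ is
$$S(\omega)=c\,|\omega|^{a-d/2}\mathrm K_{a-d/2}(|\omega|)\sim c'|\omega|^{a-(d+1)/2}e^{-|\omega|}\quad(|\omega|\to\infty).\tag{3}$$
It is positive and continuous. Hence $\ln S$ is uniformly continuous, $\varpi(t)\le(1+\epsilon)t+C$ for each $\epsilon>0$, and $W=4\ln N$ is admissible.

Put $\Lambda(s)=-\ln|\operatorname{sinc}(1/s)|\ge0$. The Poisson representation in the upper half-plane reads
$$\ln\frac{\sinh y}y=y+\frac y\pi\int_{\mathbb R}\frac{\ln|\operatorname{sinc}x|}{x^2+y^2}dx.$$
Dividing by $y$ and letting $y\downarrow0$ gives $\int_0^\infty\Lambda=\pi/2$. Choose $Q$ with $\int_0^Q\min\{\Lambda,Q\}>\frac\pi2\frac{1+\epsilon}{1+2\epsilon}$, and define
$$P_N(t)=\prod_{j=1}^n\operatorname{sinc}^2(X/j),\qquad X=\frac{(1+2\epsilon)t}{2\pi},\qquad n=\lceil\ln N\ln\ln N\rceil.$$
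Then $-\ln P_N(t)=2\sum_{j\le n}\Lambda(j/X)$. By convergence of Riemann sums, this is at least $(1+\epsilon)t/2$ for $X_0\le X\le n/Q$, where $X_0$ is independent of $N$. For $X>n/Q$ and large $N$, it is at least $2n\inf_{(0,Q]}\Lambda\ge2\ln N$. The range $X<X_0$ only affects $C_1$.

Lemma 7 therefore applies with $\tau_N=\frac{1+2\epsilon}\pi(1+\ln n)$. Letting $\epsilon\downarrow0$ gives the period bound, and $M=O((WT)^d)$ gives the feature count. ∎

## C. Upper bound in Theorem 5

Banaszczyk's transference theorem [13] bounds the covering radius of $\mathcal T^*$ by $\pi d/T$. Comparison with Voronoi cells gives, whenever $WT\to\infty$,
$$\#\{\omega\in\mathcal T^*:|\omega|\le W\}=(1+o(1))\frac{v_dW^d\det\mathcal T}{(2\pi)^d}=(1+o(1))\frac{v_d^2}{\Delta(\mathcal T)}\Big(\frac{WT}{4\pi}\Big)^d.\tag{4}$$
Here $\Delta(\mathcal T)=v_d(T/2)^d/\det\mathcal T$ is the packing density. Its maximum is $\Delta_d$ over all lattices and $v_d/2^d$ over rectangular ones. For $WT=4m$, these maxima give the two counts of Theorem 5.

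Fix $\epsilon>0$ and let $n=\lceil(1+\epsilon)m\rceil$. Scale a fixed maximizing lattice so that $T=W=2\sqrt{(1+\epsilon)n}$. It remains to verify (1) for the sampled model.

Here $S$ is the standard normal density. In the orthonormal Hermite polynomials $h_\alpha$, the coefficients of $F_{\mathbf c}$ are
$$F_\alpha=\sum_ic_ie^{-|z_i|^2/2}(\mathrm iz_i)^\alpha/\sqrt{\alpha!}.$$
With $\rho=\max_{\mathcal Z}|z|$, we get $\sum_{|\alpha|=j}|F_\alpha|^2\le\|\mathbf c\|_1^2\rho^{2j}/j!$. Fix $b\in(0,1)$ with $\operatorname{artanh}b<(1+\epsilon)b$, and put $s=(1-b)/(1+b)$. Splitting at $|\alpha|=n$ gives
$$\Sigma:=\sum_\alpha s^{-|\alpha|}|F_\alpha|^2\le s^{-n}\Big(k[\mathbf c]+\frac{\rho^{2n}e^{\rho^2/s}}{n!}\|\mathbf c\|_1^2\Big).$$

Mehler's formula states that
$$\sum_\alpha s^{|\alpha|}|h_\alpha(x+\mathrm iy)|^2=(1-s^2)^{-d/2}\exp\Big(\frac{s|x|^2}{1+s}+\frac{s|y|^2}{1-s}\Big).$$
The entire function $f(\omega)=F_{\mathbf c}(\omega)F_{\mathbf c}(-\omega)S(\omega)$ equals $|F_{\mathbf c}|^2S$ on $\mathbb R^d$. By Cauchy–Schwarz,
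$$|f(x+\mathrm iy)|\le C\Sigma\exp\big(-b|x|^2/2+|y|^2/(2b)\big).$$
Shifting the contour to $y=bt$ gives $|\int f(\omega)e^{\mathrm i\omega^\top t}d\omega|\le C\Sigma e^{-b|t|^2/2}$. Poisson summation now yields
$$|\tilde k[\mathbf c]-k[\mathbf c]|\le C\Sigma\Big(\sum_{t\in\mathcal T\setminus\{0\}}e^{-b|t|^2/2}+\det\mathcal T^*\sum_{\omega\in\mathcal T^*,\,|\omega|>W}e^{-b|\omega|^2/2}\Big)\le C\Sigma\,W^de^{-bW^2/2}.$$
For the second sum, we again compared with Voronoi cells, whose radius is $O(1/W)$.

By the choice of $b$, the factor $s^{-n}e^{-bW^2/2}=e^{2n(\operatorname{artanh}b-(1+\epsilon)b)}$ decays exponentially in $n$. Thus (1) holds with $\eta\to0$ and $\xi\le N^{-1-\epsilon+o(1)}$. Apply Proposition 1 and let $\epsilon\downarrow0$. ∎

## D. Zeros of the prediction error filter

We adapt three classical ideas. These are Szegő's passage from the circle to an interval [14], the zero distribution of nearly extremal weighted polynomials [15], and the constraint that a discrete measure places on zeros [16]. The versions needed here are proved below.

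Let $s$ be the spectral density of $k$ restricted to a line. It is the standard normal density for $k_{\rm SE}$. For $k_{\rm RQ}$, formula (3) with $d=1$ gives $s(\omega)\asymp(1+|\omega|)^{a-1}e^{-|\omega|}$. For an even integer $n\ge10$, we use the following notation.

| | $q(\omega)$ | $L$ | $\gamma$ | $\alpha_l$, $l\ge1$ |
|---|---|---|---|---|
| $k_{\rm RQ}$ | $\lvert\omega\rvert$ | $\pi n$ | $1$ | $(-1)^l\,2l/(4l^2-1)$ |
| $k_{\rm SE}$ | $\omega^2/2$ | $2\sqrt n$ | $1/2$ | $-1/2$ if $l=1$, otherwise $0$ |

Let $\mathcal Z$ contain the ball of radius $r_0$ about $\bar z$. Choose a unit vector $u$ and a step $h>0$ such that $\kappa=hL$ satisfies
$$nh\le r_0,\qquad(\ln N)^{-2}\le\kappa\le1/8,\qquad(4e/\kappa)^{2n}\le N.\tag{5}$$
In particular, $n\le\ln N$ and $1/h\le\pi(\ln N)^3$.

Sample each point $\bar z+jhu$, $0\le j\le n-2$, exactly $J=\lfloor N/n\rfloor$ times, and query $z=\bar z+(n-1)hu$. A predictor with total weight $a_j$ on the $j$th point corresponds to the monic polynomial $\Psi(\zeta)=\zeta^{n-1}-\sum_ja_j\zeta^j$. In the notation of Appendix A, $k[\mathbf c]=\int|\Psi(e^{\mathrm ih\omega})|^2s(\omega)d\omega$.

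### D.1 The full GP

Put $E=n\ln(\kappa/2)-\gamma n$. The minimum of $k[\mathbf c]$ over monic $\Psi$ is the ratio of two consecutive Gram determinants. For $k_{\rm SE}$, Vandermonde's formula gives this ratio as
$$\prod_{j=1}^{n-1}(1-e^{-jh^2})\le(n-1)!\,h^{2n-2}.$$
For $k_{\rm RQ}$, we have $s(\omega)\le Cn^a\operatorname{sech}(b\omega)$ with $b=1-1/n$. The density $\frac b\pi\operatorname{sech}(b\omega)$ belongs to the kernel $\operatorname{sech}(\pi t/(2b))$. For that kernel, Cauchy's determinant gives the ratio
$$\prod_{j=1}^{n-1}\tanh^2\frac{\pi jh}{2b}\le e^2\,((n-1)!)^2(\pi h/2)^{2n-2}.$$
By Stirling's formula, the minimum is at most $(\ln N)^Ce^{2E}$ in both cases.

The minimizing polynomial has its zeros in the closed unit disc, since reflecting an outer zero lowers its modulus on the circle. Its squared coefficients therefore sum to at most $4^n$. Spreading each weight equally over the repetitions gives $\sigma^2|w|^2\le\sigma^24^n/J\le2n\sigma^2e^{2E}$, by (5). The Gram matrix has rank at most $n$, so the log-determinant in $\nu^{\rm full}$ is $O((\ln N)^2)$. Hence
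$$\nu^{\rm full}_{(n-1)J}(z)\le(\ln N)^Ce^E.\tag{6}$$

### D.2 The grid model

From now on, $\Psi$ belongs to the posterior mean of a grid model. By strict convexity, repeated inputs receive equal weights. Thus $\Psi$ minimizes $\int|\Psi(e^{\mathrm i\theta})|^2d\varrho$, where $\varrho$ is the sum of $\frac{\sigma^2}J\frac{d\theta}{2\pi}$ and point masses $\lambda_\omega$ at the angles $hu^\top\omega$. Since $\varrho$ is symmetric, $\Psi(e^{\mathrm i\theta})$ is orthogonal to $e^{\mathrm ij\theta}$ for $0\le j\le n-2$. Consequently,
$$Y(\theta)=2\operatorname{Re}\big(e^{-\mathrm i(n/2-1)\theta}\Psi(e^{\mathrm i\theta})\big)$$
is a monic polynomial of degree $n/2$ in $2\cos\theta$, and it is $\varrho$-orthogonal to all such polynomials of lower degree. It therefore has $n/2$ simple zeros in $(0,\pi)$. In the variable $x=\frac2\kappa\sin(\theta/2)$,
$$|Y|=\kappa^n\prod_{j=1}^n|x-x_j|,$$
where the $x_j$ are real, nonzero, distinct and symmetric about zero. Write $x_j=(\zeta_j+\zeta_j^{-1})/2$ with $|\zeta_j|\le1$, and put $G_j=-\ln|\zeta_j|\ge0$.

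**Lemma 8.** *For a suitable constant $C$, the quantity $D=\ln A_N+C(\kappa^2n+\ln\ln N)$ satisfies*
$$\sum_jG_j\le D,\qquad\Big|\sum_j\operatorname{Re}\zeta_j^{2l}-n\alpha_l\Big|\le2lD\quad(l\ge1).$$
*In particular, at most $D$ of the $x_j$ lie outside $[-2,2]$.*

*Proof.* Zero noise is sub-Gaussian, and some $g$ of norm $B$ has prediction error $Bk[\mathbf c]^{1/2}$. By (6),
$$\tfrac12\ln k[\mathbf c]\le E+\ln A_N+C\ln\ln N.\tag{7}$$

Now use $|Y|\le2|\Psi|$ and substitute $\omega(x)=\frac2h\arcsin(\kappa x/2)$ for $|x|\le1$. We have $\omega'(x)\ge L$ and $|\omega(x)|\le(1+\kappa^2)L|x|$. Also, $s\ge cn^{-1}e^{-q}$ on this range. With $x=\cos\varphi$, we obtain
$$k[\mathbf c]\ge\frac cn\,e^{-C\kappa^2n}\kappa^{2n}\int_0^\pi e^{-q(L\cos\varphi)}\prod_j|\cos\varphi-x_j|^2\,\sin\varphi\,d\varphi.$$
The relevant cosine series, convergent in $L^2$, are
$$\ln|\cos\varphi-x_j|=G_j-\ln2-2\sum_{l\ge1}\frac{\operatorname{Re}\zeta_j^l}l\cos l\varphi,\qquad\tfrac12q(L\cos\varphi)=\gamma n-n\sum_{l\ge1}\frac{\alpha_l}l\cos2l\varphi.$$
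Apply Jensen's inequality with the probability density $(1\pm\cos2l\varphi)/\pi$ on $[0,\pi]$. Its entropy and its integral of $\ln\sin\varphi$ are bounded uniformly in $l$. This gives
$$\tfrac12\ln k[\mathbf c]\ge E+\sum_jG_j\pm\frac1{2l}\Big(n\alpha_l-\sum_j\operatorname{Re}\zeta_j^{2l}\Big)-C(\kappa^2n+\ln n).$$
Comparison with (7), for both signs, proves the two inequalities. Finally, $|x_j|>2$ implies $G_j>1$. ∎

Call the numbers $\frac2\kappa|\sin(hu^\top\omega/2)|$, $\omega\in\Omega$, the *nodes*. Each node is at most the corresponding value of $|u^\top\omega|/L$. The next lemma shows that the nodes separate the zeros, despite the continuous part of $\varrho$.

**Lemma 9.** *If $D\le n/2$, there is a node strictly between any two of the $x_j$ in $(0,2]$.*

*Proof.* Suppose that two such zeros, with angles $\theta'$ and $\theta''$, have no node between them. Put
$$f(\theta)=\frac{Y(\theta)^2}{(2\cos\theta-2\cos\theta')(2\cos\theta-2\cos\theta'')}.$$
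Orthogonality gives $\int f\,d\varrho=0$. The even function $f$ is nonnegative unless $|\theta|$ lies between the two angles, so it is nonnegative at all point masses. Its Lebesgue mean is therefore nonpositive.

The function $f$ has $n-2$ factors of modulus $\kappa^2|x^2-x_j^2|\le4$. Between the two zeros, at least $n/2-2$ of them are at most $4\kappa^2\le1/16$, by Lemma 8. Hence $f\ge-16^{2-n/2}4^{n/2}\ge-1/4$ everywhere, and the mean of $|f|$ is at most $1/2$. This is impossible, since the Fourier coefficient of $f$ at frequency $n-2$ equals $1$. ∎

**Lemma 10.** *Suppose that $D\le n/2$, $T'u\in\mathcal T$ and $T'/h\in\mathbb N$. For $0<r<1$,*
$$(1+\kappa^2)\frac{LT'}{2n}\ge r+2\sum_{l\ge1}(-r)^l\alpha_l-\frac{6D+4}{n(1-r)^2}.\tag{8}$$

*Proof.* Let
$$\mathcal P(\zeta)=\operatorname{Re}\frac{1-r\zeta^2}{1+r\zeta^2}=1+2\sum_{l\ge1}(-r)^l\operatorname{Re}\zeta^{2l}.$$
By Lemma 8,
$$\sum_j\mathcal P(\zeta_j)\ge n+2n\sum_l(-r)^l\alpha_l-\frac{4D}{(1-r)^2}.$$

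We now bound this sum from above. If $|x_j|>1$, then $\zeta_j^2\in(0,1)$ and $\mathcal P(\zeta_j)\le1-r\zeta_j^2\le1-r+2G_j$. These zeros contribute at most $n(1-r)+2D$.

If $|x_j|\le1$, then $\mathcal P(\zeta_j)=f_r(x_j)$, where
$$f_r(x)=\frac{1-r^2}{(1-r)^2+4rx^2},\qquad\int_{-1}^1f_r\,dx\le\int_0^\pi f_r(\cos\varphi)\,d\varphi=\pi.$$
All angles $hu^\top\omega$ lie in $\frac{2\pi h}{T'}\mathbb Z$, also after reduction modulo $2\pi$. By Lemma 9, the number of zeros in $(0,x]$, for $x\le1$, is therefore at most
$$1+\frac{\omega(x)T'}{2\pi}\le1+(1+\kappa^2)\frac{LT'x}{2\pi}.$$
Since $f_r$ is even and decreases on $[0,1]$, the zeros in $[-1,1]$ contribute at most $2f_r(0)+(1+\kappa^2)LT'/2$. Together with $f_r(0)\le2/(1-r)$, this gives (8). ∎

## E. Lower bounds in Theorems 4 and 5

To test a model with period $T\le T_0$, let $u$ be the direction of a shortest period vector. Let $T'\in[T_0/2,T_0]$ be an integer multiple of $T$. For any $h_0\le T'$, the step $h=T'/\lceil T'/h_0\rceil$ lies in $[h_0/2,h_0]$ and divides $T'$.

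**Theorem 4(a).** Set $1-r=e^{-\pi T_0/2-2}$ and $\kappa_0=c_1(1-r)$, with a small constant $c_1$. Let $n$ be the largest even integer with $(8e/\kappa_0)^{2n}\le N$, and take $h_0=\kappa_0/L$. Then $n\ge c\ln N/T_0$. Since $T_0\le\ln\ln N$ and $\pi/2<2$, condition (5) holds for large $N$.

The left-hand side of (8) is at most $\pi T_0/2+1$, whereas
$$2\sum_l(-r)^l\alpha_l\ge\sum_l\frac{r^l}l=\frac{\pi T_0}2+2.$$
Hence $6D+4\ge n(1-r)^2$ if $D\le n/2$. The same inequality is immediate if $D>n/2$. For small $c_1$, the term $C\kappa^2n$ in $D$ is at most $n(1-r)^2/12$. Therefore
$$\ln A_N\ge\frac{n(1-r)^2}{12}-C\ln\ln N,$$
which proves part (a). ∎

**Theorem 4(b).** Suppose that $\ln A_N=O(\ln\ln N)$. Part (a) with $T_0=\frac{1-\epsilon}\pi\ln\ln N$ shows that $T>T_0$ for large $N$.

To bound the bandwidth, let $u$ be arbitrary, let $\kappa$ be a small constant, and let $n\asymp\ln N$ be the largest even integer allowed by (5). Then $D\le n/100$ for large $N$. Suppose that $|u^\top\omega|\le L/4$ for all $\omega\in\Omega$. By Lemmas 8 and 9, all but $D+2$ zeros lie in $[-1/4,1/4]$, where $\operatorname{Re}\zeta_j^2=2x_j^2-1\le-7/8$. Lemma 8 with $l=1$ then gives
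$$-\tfrac23n-2D\le-\tfrac78n+2(D+2),$$
which is false for large $n$.

Since $u$ was arbitrary and $\Omega$ is symmetric, the convex hull of $\Omega$ contains the ball of radius $L/4\ge c\ln N$. By convexity of the truncation, $\Omega$ contains all points of $\mathcal T^*$ in this ball. Equation (4) gives $M\ge c(\ln N\ln\ln N)^d$. ∎

**Theorem 5.** Suppose that $\ln A_N=o(m)$. Fix $\epsilon\in(0,1)$, take an even $n=(1-\epsilon)m+O(1)$, and let $h\in[r_0/(2n),r_0/n]$. Then $\kappa\asymp n^{-1/2}$ and
$$2n\ln(4e/\kappa)=n\ln n+O(n)=(1-\epsilon+o(1))\ln N.$$
Thus (5) holds and $D=o(n)$, uniformly in $u$.

If $T\le T_0=2(1-\epsilon)\sqrt n$, inequality (8) with $r=1-\epsilon/2$ gives $2-2\epsilon\ge2-\epsilon-o(1)$. Hence $T>2(1-\epsilon)\sqrt n$ for large $N$.

Now let $u$ be arbitrary, and move each $x_j$ outside $[-1,1]$ to the nearest endpoint. This changes $\operatorname{Re}\zeta_j^{2l}$ by at most $2lG_j$. By Lemma 8, the Chebyshev moment of order $2l$ of the resulting empirical distribution tends to $\alpha_l$. The odd moments vanish by symmetry. These are the moments of the semicircle density $\frac2\pi\sqrt{1-x^2}$, so the distribution converges weakly to it, uniformly in $u$.

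A positive proportion of the zeros therefore exceed $1-\epsilon$, while only $o(n)$ exceed $2$. By Lemma 9, some node exceeds $1-\epsilon$, so $\max_{\omega\in\Omega}u^\top\omega>(1-\epsilon)L$. As before, $\Omega$ contains all points of $\mathcal T^*$ in the ball of radius $W=2(1-\epsilon)\sqrt n$.

We have shown that $WT\ge(4-o(1))(1-\epsilon)^3m$. Inserting this and the maximal packing densities into (4), and letting $\epsilon\downarrow0$, gives both lower bounds. ∎
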